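# Limits to Robust Likelihoods in Causal Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear instrumental variable model, the Gaussian likelihood targets the correct treatment effect even if its treatment equation is wrong. We ask which other likelihoods have this property, for smooth parametric models with nonsingular information, one treatment, no covariates and finitely many instrument values. Suppose that a likelihood is robust to small misspecifications on an open set of parameters, whatever the distribution of the instrument. We prove that at any $k$ instrument values with distinct treatment means, either one of the conditional laws is normal inverse Gaussian (a class that includes the Gaussian), or all $k$ means are free parameters. For a discrete or bounded treatment this forces at least $k+2$ parameters, and the bound is attained. Normal inverse Gaussian families, in contrast, admit robust likelihoods of bounded dimension. We also examine the gIVBMA procedure of Steiner and Steel with a Poisson treatment and binary instruments. An arbitrarily small error in the treatment model can make its posterior reject every valid instrument and converge to a wrong effect, although the outcome equation is exactly correct.

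## 1 Introduction

Instrumental variables (IV) identify a causal effect through a restriction on the outcome equation. A likelihood or Bayesian analysis must also model the treatment, and this second model is rarely believed. With Gaussian errors that does little harm, since limited information maximum likelihood (Anderson and Rubin, 1949) remains consistent far outside the model that defines it (see Imbens, 2014).

Steiner and Steel (2025) propose gIVBMA, which averages over choices of instruments and handles counts and proportions through latent Gaussian variables. Their consistency theorem assumes that one of the candidate models generated the data. They leave the misspecified, or $M$-open, case for future work. One might hope that their non-Gaussian likelihoods inherit the robustness of the Gaussian one, or could be repaired by a better link function or a few more parameters.

Our main result limits every such repair. We consider smooth parametric likelihoods with nonsingular information for a linear IV model with one treatment and no covariates. If such a likelihood is robust on an open set, its first stage must be saturated across instrument values with distinct treatment means, except where the joint law of treatment and outcome is normal inverse Gaussian. For example, a binary treatment whose mean distinguishes all combinations of $p$ binary instruments requires $2^p+2$ parameters. This count is exact, and the exception cannot be removed. We also give an example in which model averaging fails to protect gIVBMA: the candidate closest to the truth uses no instruments at all.

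The fragility of particular nonlinear first stages is well known, notably as the "forbidden regression" (Angrist and Pischke, 2009, Section 4.6.1). Vansteelandt and Didelez (2015) give sufficient conditions for two-stage estimators to survive a wrong treatment model. Guo and Small (2016) show that control function estimators of nonlinear effects rely on additional instruments, which may be invalid. These results concern given classes of estimators and do not rule out a robust likelihood. The closest result in spirit is that of Gourieroux, Monfort and Trognon (1984), who show that the robust likelihoods for a regression mean are the linear exponential families. Their class includes the Bernoulli and Poisson laws. With an endogenous regressor, the class is much smaller.

Our starting point, Theorem 1, is an instance of a standard semiparametric argument (Chamberlain, 1987; Newey, 1994): a robust likelihood must contain the efficient scores. Van der Laan and Gruber (2016) build universal least favourable submodels by following one such score. Here two scores must be followed, and their flows do not commute. The main work is to compute the dimension they generate. Dimitriadis, Fissler and Ziegel (2020) find a different integrability obstruction to efficient M-estimation.

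Section 2 introduces the sampling model and defines robustness. Section 3 gives the lower bound and the constructions that match it. Section 4 treats gIVBMA, and Section 5 concludes.

## 2 The sampling model

### 2.1 Model specification

We observe independent copies of $(z,x,y)$, where $x$ is a scalar treatment, $y$ is a scalar outcome, and the instrument $z$ takes values in a finite set $\mathcal Z$. A *design* is a distribution $\nu$ for $z$ with all $\nu_z>0$. Write $w=(x,y)^\top$.

A *working model* is a family of conditional laws $P_{\theta,z}$ for $w$, indexed by an open set $\Theta\subset\mathbb R^d$. It does not depend on the design. The laws have positive densities $p_\theta(w\mid z)$ with respect to $\sigma$-finite measures that may depend on $z$. Let $s_\theta=\nabla_\theta\log p_\theta$. We assume the following.

1. **Smoothness (A1).** The function $\log p_\theta$ is $C^\infty$ in $\theta$. Each parameter has a neighbourhood $N$ such that $|w|$ and $\sup_N|\partial_\theta^j\log p_\theta|$, for every multi-index $j\ge0$, have finite moments of all orders under the measure with density $\sup_Np_\theta$.
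2. **Nondegeneracy (A2).** The Fisher information and the covariance matrix of each $P_{\theta,z}$ are nonsingular.
3. **Validity and relevance (A3).** There are smooth functions $\alpha(\theta)$ and $\tau(\theta)$ such that $\epsilon=y-\alpha-\tau x$ satisfies $\mathbb E_\theta[\epsilon\mid z]=0$. The first stage $\mu(z)=\mathbb E_\theta[x\mid z]$ is not constant in $z$.

We write $\sigma^2(z)=\operatorname{var}_\theta(\epsilon\mid z)$.

### 2.2 Misspecification

Let $Q=(Q_z)$ denote the true conditional laws. We call $Q$ *valid with effect $\tau_0$* if $\mu_Q(z)=\mathbb E_Q[x\mid z]$ is not constant and $\mathbb E_Q[y-\alpha_0-\tau_0x\mid z]=0$ for some $\alpha_0$. We call it *$\delta$-close* to $P_\theta$ if $|dQ_z/dP_{\theta,z}-1|\le\delta$ for all $z$.

The working model is **robust at $\theta$** if, for every design $\nu$, there is a $\delta>0$ with the following property. Whenever a valid $Q$ is $\delta$-close to $P_\theta$ and $\theta$ solves the population likelihood equation

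$$\sum_z\nu_z\,\mathbb E_Q[s_\theta\mid z]=0,\tag{1}$$

the effect of $Q$ equals $\tau(\theta)$.

We call $\theta$ *identified* if weak convergence of $P_{\theta_j,z}$ to $P_{\theta,z}$ for all $z$ implies $\theta_j\to\theta$. This condition is needed only for statements about posteriors.

### 2.3 Normal inverse Gaussian laws

A law on $\mathbb R^2$ with nonsingular covariance is *normal inverse Gaussian* (NIG) if it is the law of

$$w_0+Tw_1+\sqrt T\,U,\qquad U\sim N(0,\Omega),\tag{2}$$

where $w_0,w_1\in\mathbb R^2$ and $T$ is an independent inverse Gaussian variable with mean $1$ and variance $\varrho$. This is the class of Barndorff-Nielsen (1997), except that we allow a singular $\Omega$ and the value $\varrho=0$, which gives the Gaussian laws. Both marginals are continuous and unbounded. In particular, no law with a discrete or bounded treatment is NIG.

## 3 Robust likelihoods

### 3.1 A score condition

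**Theorem 1.** *Under (A1)–(A3), the working model is robust at $\theta$ if and only if*

$$\frac{\epsilon}{\sigma^2(z)}\quad\text{and}\quad\frac{\mu(z)\,\epsilon}{\sigma^2(z)}\quad\text{lie in the span of the components of }s_\theta.\tag{3}$$

*Suppose that (3) fails. For every design outside some hyperplane and every $\tau_0$ sufficiently near $\tau(\theta)$, there is then a valid $Q$ with effect $\tau_0$ that satisfies (1) and is $O(|\tau_0-\tau(\theta)|)$-close to $P_\theta$. If $\theta$ is identified, then under this $Q$ the posterior from any fixed proper prior with $\theta$ in its support concentrates at $\theta$.*

*Proof.* See supplementary Section S.2. ∎

Thus a failure of robustness produces an asymptotic bias of the same order as the misspecification.

### 3.2 The lower bound

**Theorem 2.** *Assume (A1)–(A3), and let the working model be robust at every point of a neighbourhood of $\theta$.*

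*(a) Every $P_{\theta,z}$ has a finite moment generating function near the origin.*

*(b) Suppose that $\mu(z_1),\dots,\mu(z_k)$ are distinct and none of the laws $P_{\theta,z_i}$ is NIG. Then the gradients of $\alpha,\tau,\mu(z_1),\dots,\mu(z_k)$ at $\theta$ are linearly independent. In particular, $d\ge k+2$.*

*Proof.* See supplementary Section S.3. ∎

Part (b) says more than the parameter count. If the first stage is restricted, no number of additional dispersion, shape or dependence parameters restores robustness.

**Corollary 1.** *Assume (A1)–(A3) and let the treatment be discrete or bounded. Let $\Theta_k$ be the open set on which $\mu$ takes at least $k$ values. Suppose that $d<k+2$, or that $\mu$ depends smoothly on $\theta$ through fewer than $k$ smooth functions. Then robustness fails on an open dense subset of $\Theta_k$.*

*Proof.* The $L^2(P_\theta)$ distances from the functions in (3) to the span of the scores are continuous in $\theta$, so the robust points form a closed set. By Theorem 2(b), this set has no interior point in $\Theta_k$. ∎

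Subject to (A1)–(A3), this covers logit, probit and Beta treatment models once the instrument takes enough values. The Poisson-log-normal model fails already by part (a), since it has no exponential moments.

### 3.3 Sharpness

**Theorem 3.** *Let $P_1,\dots,P_k$, $k\ge2$, be laws on $\mathbb R^2$ with nonsingular covariances and finite moment generating functions near the origin. Suppose that their means are $(\mu_i,\alpha+\tau\mu_i)$ with distinct $\mu_i$.*

*(a) There is a working model on $\mathcal Z=\{1,\dots,k\}$ with $d=k+2$ that contains $(P_1,\dots,P_k)$, satisfies (A1)–(A3) and is robust everywhere.*

*(b) If $k\ge3$ and the $P_i$ are exponential tilts of one NIG law, there is such a model with $d=5$.*

*Proof.* See supplementary Section S.4. ∎

The NIG exception includes a simple likelihood for a positive treatment. Put $t=\gamma+z^\top\Delta$, assumed positive and nonconstant. Let $x\mid z$ be inverse Gaussian with mean $1/t$ and shape $\lambda$, and let

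$$y\mid x,z\sim N\big(\alpha+\tau x+a(tx-1),\ vx\big).$$

Here $\sigma^2(z)=(a^2/\lambda+v)/t$, so (3) asks for $t\epsilon$ and $\epsilon$. With $r=\epsilon-a(tx-1)$, the scores for $\tau,\alpha,a$ are proportional to $r$, $r/x$ and $tr-r/x$. The scores for $(\gamma,\Delta)$ span $ar/v-\lambda(tx-1)$ and its product with $t$. Hence (3) holds.

## 4 Model selection by gIVBMA under misspecification

With a Gaussian outcome and a Poisson treatment, the largest gIVBMA model is

$$y=\alpha+\tau x+z^\top\beta+\epsilon,\qquad x\mid\epsilon,\eta,z\sim\text{Poisson}\big(e^{\gamma+z^\top\Delta+\eta}\big),\qquad(\epsilon,\eta)\mid z\sim N(0,\Sigma).\tag{4}$$

The entries of $\Sigma$ are $\sigma_{yy},\sigma_{yx},\sigma_{xx}$. Submodels set entries of $\beta$ and $\Delta$ to zero. The number $N_Z$ of selected instruments counts the variables that enter the treatment equation but not the outcome equation.

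We use the priors of Steiner and Steel (2025, Section 3), with the variables as recorded. These are $g$-priors with either the benchmark or the hyper-$g/n$ choice of $g$, either of their covariance priors, and Beta-binomial model priors.

**Theorem 4.** *Let $z$ be uniform on $\{0,1\}^p$ with $p\ge2$. Let $\theta^\circ$ be a parameter of (4) with $\beta=0$, all $\Delta_j\ne0$ and $\sigma_{yx}\ne0$. For every $\delta>0$ there is a $Q$, $\delta$-close to $P_{\theta^\circ}$, such that:*

- *$y=\alpha^\circ+\tau^\circ x+\epsilon$, where $\epsilon\sim N(0,\sigma^\circ_{yy})$ is independent of $z$, and every $z_j$ is correlated with $x$;*
- *in $Q$-probability as $n\to\infty$, the gIVBMA posterior of $\tau$ concentrates at some $\tau^*\ne\tau^\circ$, and the posterior probability of $N_Z=0$ tends to one.*

*Proof.* See supplementary Section S.5. ∎

Two-stage least squares is consistent under this $Q$. The example lies outside the correctly specified setting of the consistency theorem of Steiner and Steel. It shows that a correct outcome equation is not enough for instruments to be classified correctly.

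## 5 Conclusion

Among the smooth likelihoods considered here, robustness for a discrete or bounded treatment requires a saturated first stage. An analyst who wants a small robust model can use a Gaussian or suitable NIG working likelihood. Moment-based Bayesian methods (Chib, Shin and Simoni, 2018) and likelihoods constructed from the design fall outside our definition and remain available. We have not determined the exact bound with covariates or several treatments.

# Supplementary Material

## S.1 Notation

Vector fields act on functions by differentiation, and $\operatorname{ad}_XY=[X,Y]=XY-YX$. The *rank* of a family of vector fields at a point is the dimension spanned by their values there. Auxiliary symbols are local to each proof. We use two classical results.

- **Nagano's theorem** (Nagano, 1966). A Lie algebra of real analytic vector fields partitions the manifold into connected immersed analytic submanifolds, called leaves. At each point, the values of the fields span exactly the tangent space of the leaf. In particular, the rank is constant on a leaf.
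- **Landau's theorem** (Widder, 1941, Chapter II, Theorem 5b). A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point of the transform.

## S.2 Proof of Theorem 1

The following lemma combines the arguments of Schwartz (1965) and Berk (1966).

**Lemma 1.** *Fix a design, assume (A1) and (A2), and let $\theta^\circ$ be identified. There are a ball $N$ around $\theta^\circ$ and a $\delta>0$ such that, if $Q$ is $\delta$-close to $P_{\theta^\circ}$, equation (1) has a unique root $\theta^*$ in $N$.*

*Let $\Pi_n$ be priors, possibly depending on the data. Suppose that, with $Q$-probability tending to one, each fixed neighbourhood of $\theta^*$ has prior mass bounded away from zero, and $\Pi_n\le K\bar\Pi_n$ for a constant $K$ and nonrandom probability measures $\bar\Pi_n$. Then the posterior concentrates at $\theta^*$ in $Q$-probability.*

*Proof.* Write $P=P_{\theta^\circ}$ and $\ell_Q(\theta)=\mathbb E_Q\log(p_\theta/p_{\theta^\circ})$. Choose a small closed ball $N$ on which $\ell_P$ has negative definite Hessian. By (A1), $\ell_Q\to\ell_P$ in $C^2(N)$ as $\delta\to0$. For small $\delta$, therefore, $\ell_Q$ is strictly concave on $N$ and has an interior maximiser $\theta^*$, with $\ell_Q(\theta^*)\ge0$.

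Let $R_n(\theta)$ be the likelihood ratio against $\theta^\circ$. By the uniform law of large numbers, the posterior restricted to $N$ concentrates at $\theta^*$. Also, for each $\varepsilon>0$, $\int_NR_n\,d\Pi_n\ge e^{-\varepsilon n}$ with probability tending to one.

The laws with $\theta\notin N$ lie outside a weak neighbourhood of $P$. Hoeffding's inequality gives tests of $P$ against them with both error probabilities $O(e^{-cn})$, where $c>0$ does not depend on $\delta$. By Fubini's theorem and Markov's inequality, the event $\int_{N^c}R_n\,d\bar\Pi_n>e^{-cn/2}$ has $P$-probability $O(e^{-cn/2})$. Its $Q$-probability is at most $(1+\delta)^n$ times as large, and so tends to zero if $\delta<c/2$. ∎

Suppose that (3) and (1) hold and that $Q$ is valid. Then

$$\sum_z\frac{\nu_z}{\sigma^2(z)}\binom{1}{\mu(z)}\big\{\alpha_0-\alpha+(\tau_0-\tau)\mu_Q(z)\big\}=0.$$

The determinant of this linear system is a positive multiple of a weighted covariance of $\mu$ and $\mu_Q$. It is nonzero for small $\delta$, so $\tau_0=\tau$.

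For the converse, let $\mathcal H$ be the space of functions $h(z)$ such that $h\epsilon=v^\top s_\theta$ for some $v$. Differentiating $\mathbb E_\theta[\epsilon\mid z]=0$ in the direction $v$ gives

$$h(z)\sigma^2(z)=v^\top\nabla\alpha+\mu(z)\,v^\top\nabla\tau.\tag{S.1}$$

Thus $\mathcal H$ is contained in the span of $1/\sigma^2$ and $\mu/\sigma^2$. If (3) fails, then $\dim\mathcal H\le1$. Every design outside a hyperplane then satisfies $\sum_z\nu_zh(z)\ne0$ for all nonzero $h\in\mathcal H$.

Fix such a design. For bounded functions $u(w,z)$ with $\mathbb E_\theta[u\mid z]=0$, define

$$\Psi(u,a,t)=\Big(\mathbb E_\theta[(1+u)s_\theta],\ \big(\mathbb E_\theta[(1+u)(y-a-tx)\mid z]\big)_{z\in\mathcal Z}\Big).$$

This map vanishes at $(0,\alpha,\tau)$. Its derivative in $(u,a)$ there is onto. Indeed, if $(v,(-\nu_zh(z))_z)$ annihilates its range, then $v^\top s_\theta=h\epsilon$ and $\sum_z\nu_zh(z)=0$. This gives $h=0$, and then $v=0$ by (A2).

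By the implicit function theorem, each $t=\tau_0$ near $\tau$ admits a solution of $\Psi=0$ with $\|u\|_\infty=O(|\tau_0-\tau|)$. The laws $dQ_z=(1+u)\,dP_{\theta,z}$ are valid with effect $\tau_0$ and satisfy (1). Lemma 1, with $\theta^*=\theta^\circ=\theta$, gives the posterior statement. ∎

## S.3 Proof of Theorem 2

### S.3.1 Reduction to two vector fields

By Theorem 1, there are vector fields $\mathsf A,\mathsf B$ near $\theta$ with

$$\mathsf A\log p_\theta=\epsilon/\sigma^2(z),\qquad\mathsf B\log p_\theta=\mu(z)\epsilon/\sigma^2(z).$$

They are smooth, since each is the inverse information times a smooth vector of covariances. By continuity in $\theta$, these identities hold outside a single null set. By (S.1), $\mathsf A\alpha=\mathsf B\tau=1$ and $\mathsf A\tau=\mathsf B\alpha=0$. Both scores are affine in $w$, so the flows change each $P_{\theta,z}$ only by exponential tilting.

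The flow of $\mathsf A$ tilts $P_{\theta,z}$ by positive and negative multiples of $(-\tau,1)$. For fixed $z$, the flow of $\mathsf B-\mu(z)\mathsf A$ changes $\tau$ and leaves $P_{\theta,z}$ unchanged. Following it by the flow of $\mathsf A$ gives tilts of both signs in a second direction. The domain of a moment generating function is convex, so part (a) follows.

Parameterise the small tilts of $P_{\theta,z_i}$ by their mean $m$, in a small disc. Their covariance $V_i(m)$ is real analytic. On the space with coordinates $(\alpha,\tau,\mu_1,\dots,\mu_k)$, put $m_i=(\mu_i,\alpha+\tau\mu_i)$, $e=(-\tau,1)^\top$ and

$$b_i=\frac{(1,0)V_i(m_i)e}{e^\top V_i(m_i)e},\qquad A=\partial_\alpha+\sum_ib_i\partial_{\mu_i},\qquad B=\partial_\tau+\sum_i\mu_ib_i\partial_{\mu_i}.\tag{S.2}$$

Let $\pi=(\alpha,\tau,\mu(z_1),\dots,\mu(z_k))$. Since $\mathsf A\mu(z)=\operatorname{cov}(x,\epsilon\mid z)/\sigma^2(z)$, the map $\pi$ sends every short composition of flows of $\mathsf A,\mathsf B$ starting at $\theta$ to the same composition of flows of $A,B$. Differentiating in the flow times shows that $d\pi_\theta$ sends each iterated bracket of $\mathsf A,\mathsf B$ to the corresponding bracket of $A,B$.

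It therefore suffices to show that the Lie algebra $\mathfrak g$ generated by $A$ and $B$ has rank $k+2$ at $\pi(\theta)$.

Let $C=[A,B]$, and let $\mathfrak h$ be the span of the iterated brackets of length at least two. This is a Lie algebra whose members have the form

$$X=\sum_iX_i(\alpha,\tau,\mu_i)\,\partial_{\mu_i}.$$

At a given point, let $\mathfrak h_i$ be the space of germs of the functions $X_i(\alpha,\tau,\cdot)$ for $X\in\mathfrak h$, with $\alpha$ and $\tau$ held fixed.

### S.3.2 One instrument value

We drop the index $i$. With $m=(m_x,m_y)$, define

$$\zeta(m)=\frac{V_{xy}+\mathrm i\sqrt{\det V}}{V_{xx}},\qquad c(m)=\frac{\partial\zeta}{\partial m_x}+\zeta\frac{\partial\zeta}{\partial m_y},\qquad u=\frac1{\zeta-\tau}.$$

Since $e^\top Ve=V_{xx}|\zeta-\tau|^2$, we have $b=\operatorname{Re}u$. Put $\kappa=(\operatorname{Im}u)^2>0$.

The field $R=B-\mu A$ satisfies $Rm=0$ and $R\tau=1$. Hence $Ru=u^2$, which gives

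$$Rb=b^2-\kappa,\qquad R\kappa=4b\kappa.\tag{S.3}$$

It follows that

$$C\mu=b^2-Rb=\kappa,\qquad[B,C]\mu-\mu[A,C]\mu=R\kappa-b\kappa=3b\kappa.\tag{S.4}$$

**Lemma 2.** *If $c$ vanishes identically, the law is NIG.*

*Proof.* Let $\psi(\eta)$ be the cumulant generating function. We first show that its graph lies in a quadric. This is the classical argument for surfaces with vanishing cubic form (see Nomizu and Sasaki, 1994).

Extend $\psi$ and $\zeta$ holomorphically. The vector $n=(-\zeta,1)^\top$ satisfies $n^\top Vn=0$, so $Vn$ is proportional to $(1,\zeta)^\top$. As $dm=V\,d\eta$, the equation $c=0$ says that $\zeta$ is constant along the integral curves of $n$ in $\eta$-space. These curves are therefore straight lines, and $\psi$ is affine along them because $n^\top Vn=0$. The extension of $\bar\zeta$ gives a second, transversal family of lines in the graph.

Take three nearby lines of the first family and three points on each. Some nonzero polynomial of degree at most two on $\mathbb C^3$ vanishes at these nine points, and hence on the three lines. Every nearby line of the second family meets all three, so the polynomial vanishes on an open piece of the graph. Taking its real or imaginary part makes the polynomial real.

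Both this property and the NIG class are affine invariant, so we may assume mean zero and identity covariance. Comparing Taylor coefficients reduces the quadric to

$$2\psi=|\eta|^2+2\psi\,a^\top\eta+\varrho\psi^2\tag{S.5}$$

for some $a\in\mathbb R^2$ and $\varrho\in\mathbb R$. The coefficient of $\psi$ on the left cannot vanish: otherwise the relation would be $\psi(2a^\top\eta+\varrho\psi)=0$, which forces the polynomial to be zero.

Suppose that $\varrho\ge|a|^2$. If $\varrho=0$, the law is Gaussian. Otherwise

$$\psi=\Big\{1-a^\top\eta-\sqrt{(1-a^\top\eta)^2-\varrho|\eta|^2}\Big\}\big/\varrho .$$

The cumulant generating function of $T$ is $(1-\sqrt{1-2\varrho t})/\varrho$. Hence this is the law (2) with $w_1=-w_0=a/\varrho$ and $\Omega=I-aa^\top/\varrho$.

It remains to exclude $\varrho<|a|^2$. In that case there is an open connected cone of vectors $v$ with $a^\top v\le0$ and $(a^\top v)^2>\varrho|v|^2$. For these $v$,

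$$\psi(tv)=\frac{t^2|v|^2}{1-ta^\top v+\sqrt{(1-ta^\top v)^2-\varrho t^2|v|^2}}.$$

The right side is analytic at every $t\ge0$, so by Landau's theorem the identity holds for all $t\ge0$. As $t\to\infty$ it equals $th(v)+O(1)$, where $h$ is smooth on the cone. Hence $v^\top w\le h(v)$ almost surely, with equality having positive probability.

If a support point $w$ attains equality, then $v$ minimises the function $v'\mapsto h(v')-w^\top v'$, so $w=\nabla h(v)$. Thus $\nabla h(v)$ is an atom for every $v$ in the cone. There are only countably many atoms, so $\nabla h$ is constant and $h$ is linear. The terms of order $t^2$ in (S.5) now give the polynomial identity $|v|^2+2h(v)a^\top v+\varrho h(v)^2=0$. It fails at any nonzero $v$ with $h(v)=0$. ∎

**Lemma 3.** *At a point where $c(m)\ne0$, the space $\mathfrak h_i$ is infinite-dimensional.*

*Proof.* Mark values at the point by a subscript $0$, and put $t=\mu-\mu_0$. Consider the surface on which $\alpha+\tau\mu_0$ keeps its initial value. It has coordinates $(t,\tau)$, and on it $m=m_0+t(1,\tau)$. The fields $S=B-\mu_0A$ and $C$ are tangent to it, with

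$$S=\partial_\tau+tb\,\partial_t,\qquad C=\kappa\,\partial_t.$$

Write $\operatorname{ad}_S^jC=f_j(t,\tau)\partial_t$. Each $f_j(\cdot,\tau_0)$ belongs to $\mathfrak h_i$.

Suppose that $\dim\mathfrak h_i<N$. In analytic flow coordinates for $S$, the operator $\operatorname{ad}_S$ is differentiation in $\tau$. Taylor expansion in $\tau$ then shows that the $f_j(\cdot,\tau)$ span a space of dimension less than $N$ for every $\tau$ near $\tau_0$. So the Wronskian in $t$ of $f_0,\dots,f_{N-1}$ vanishes identically.

We continue this identity to the complex point $\tau=\zeta_0$. Let $u^*$ be the continuation of $\bar u$, so that $b=(u+u^*)/2$ and $\kappa=-(u-u^*)^2/4$. For any $K$, these functions are meromorphic on $\{|t|<\varepsilon,\ |\tau|<K\}$ if $\varepsilon$ is small. Choose $K>\max(|\tau_0|,|\zeta_0|)$. The Wronskian vanishes on this whole domain.

Substitute $\tau=\zeta_0-\lambda s$ and $t=\lambda r/c_0$, and let $\lambda\to0$. Then $\zeta(m)-\tau=\lambda(s+r)+O(\lambda^2)$, while $u^*$ stays bounded. Uniformly on a complex neighbourhood of $(r,s)=(0,1)$,

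$$\lambda S\to\bar S=-\partial_s+\frac{r}{2(s+r)}\partial_r,\qquad-\frac{4\lambda^3}{c_0}C\to\bar C=\frac1{(s+r)^2}\partial_r.$$

Derivatives converge as well, so the limiting Wronskian vanishes. The analytic fields $\operatorname{ad}_{\bar S}^j\bar C$, $j<N$, are therefore linearly dependent on the line $s=1$.

We show that they are in fact independent. The function $I=sr^2+\tfrac23r^3$ satisfies $\bar SI=0$ and $\bar CI=2r/(s+r)$. In the coordinates $s$ and $\xi=r\sqrt{s+2r/3}$, we have $\bar S=-\partial_s$. By homogeneity, $r/(s+r)=H(\xi s^{-3/2})$ for a nonconstant power series $H(\omega)=\sum_nh_n\omega^n$, which satisfies

$$H^2(3-H)=3\omega^2(1-H)^3.$$

Comparing degrees shows that $H$ is not a polynomial. On $s=1$,

$$\big(\operatorname{ad}_{\bar S}^j\bar C\big)I=2\sum_nh_n\,\tfrac{3n}2\big(\tfrac{3n}2+1\big)\cdots\big(\tfrac{3n}2+j-1\big)\,\xi^n.$$

A linear relation among these functions would give a nonzero polynomial that vanishes at every $n$ with $h_n\neq0$. There are infinitely many such $n$, a contradiction. ∎

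### S.3.3 Two instrument values

**Lemma 4.** *Let $k=2$. If $\mathfrak g$ has rank three at a point with $\mu_1\ne\mu_2$, then $\mathfrak h_1$ is one-dimensional there.*

*Proof.* We work near the point on its three-dimensional leaf, where $A,B,C$ form a frame. A tangent field that annihilates $\alpha$ and $\tau$ is a multiple of $C$. Hence

$$[A,C]=-3\phi_1C,\qquad[B,C]=3\phi_0C$$

for some functions $\phi_0,\phi_1$. By (S.4), $b_i=\phi_0+\phi_1\mu_i$. The Jacobi identity gives $A\phi_0+B\phi_1=0$.

It is enough to prove that $C\phi_0=C\phi_1=0$. The functions annihilated by $C$ form an algebra that is stable under $A$ and $B$. By induction, every member of $\mathfrak h$ is then $\chi C$ with $C\chi=0$. Along the integral curve of $C$ through the point, $\alpha$, $\tau$ and $\chi$ are constant and $\mu_1$ is a coordinate. So $\kappa_1$ spans $\mathfrak h_1$.

*Step 1: first-order identities.* Put

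$$h=\mu_2-\mu_1,\quad s=b_1+b_2,\quad X=B-\mu_1A,\quad Y=B-\mu_2A,\quad T=hC.$$

Then $X-Y=hA$, $X\mu_1=0$, $Y\mu_1=-hb_1$ and $T\mu_1=h\kappa_1$. Every identity has a mirror image, obtained by exchanging the indices. This swaps $X$ with $Y$ and changes the signs of $h$ and $T$. Direct calculation gives

$$[X,Y]=T-s(X-Y),\qquad[X,T]=(3b_1+b_2)T+\kappa_1(X-Y).\tag{S.6}$$

Also $Xb_2-Yb_1=h(A\phi_0+B\phi_1)+b_2^2-b_1^2=b_2^2-b_1^2$. We may therefore define $\rho,f,g$ by

$$Xb_2=b_2^2-\rho,\quad Yb_1=b_1^2-\rho,\quad Y\kappa_1=2s\kappa_1-2f,\quad X\kappa_2=2s\kappa_2-2g.$$

By (S.3), $Xb_1=b_1^2-\kappa_1$ and $X\kappa_1=4b_1\kappa_1$. Applying $[Y,T]$ to $\mu_1$ gives $Y\kappa_1+Tb_1=(b_1+3b_2)\kappa_1$. Applying $[X,Y]$ to $b_1$ gives $X\rho=(3b_1+b_2)(\rho-\kappa_1)+Y\kappa_1-Tb_1$. Hence

$$Tb_1=(b_2-b_1)\kappa_1+2f,\qquad X\rho=(3b_1+b_2)\rho-4f.\tag{S.7}$$

The first identity and its mirror image say that $T\phi_0+\mu_1T\phi_1=2f$ and $T\phi_0+\mu_2T\phi_1=-2g$. So we must show that $f=g=0$.

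*Step 2: removing $b_1$ and $b_2$.* Adjoin coordinates $\lambda_1,\lambda_2>0$, and put $E_i=\lambda_i\partial_{\lambda_i}$. Define

$$\hat X=X-2b_1E_1-sE_2,\quad\hat Y=Y-sE_1-2b_2E_2,\quad\hat T=T+(\kappa_1-\rho)E_1+(\rho-\kappa_2)E_2.$$

Let $D_1=\lambda_1\hat X$, $D_2=\lambda_2\hat Y$ and $D_0=[D_1,D_2]$. By Step 1,

$$D_0=\lambda_1\lambda_2\big\{[\hat X,\hat Y]+s(\hat X-\hat Y)\big\}=\lambda_1\lambda_2\hat T.$$

Thus $D_0,D_1,D_2,E_1,E_2$ form a frame. Put

$$K=\lambda_1^2\kappa_1,\quad L=\lambda_2^2\kappa_2,\quad M=\lambda_1\lambda_2\rho,\quad F=\lambda_1^2\lambda_2f,\quad G=\lambda_1\lambda_2^2g.$$

The identities of Step 1 become

$$D_1(K,M,L)=(0,-4F,-2G),\qquad D_2(K,M,L)=(-2F,-4G,0).\tag{S.8}$$

Next,

$$[D_0,D_1]=\lambda_1^2\lambda_2\big\{[\hat T,\hat X]+(\kappa_1-\rho)\hat X+(3b_1+b_2)\hat T\big\}.$$

By (S.6), the part of the expression in braces along the leaf is $\kappa_1Y-\rho X$. By (S.7), its coefficients of $E_1$ and $E_2$ are, respectively,

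$$-2Tb_1-X(\kappa_1-\rho)+s(\kappa_1-\rho)=-s\kappa_1+2b_1\rho-8f,$$

$$-Ts-X(\rho-\kappa_2)-s(\kappa_1-\rho)+(3b_1+b_2)(\rho-\kappa_2)=-2b_2\kappa_1+s\rho+2f.$$

This proves the first of the following identities, and the second is its mirror image:

$$\begin{aligned}[D_0,D_1]&=KD_2-MD_1+F(2E_2-8E_1),\\ [D_0,D_2]&=-LD_1+MD_2-G(2E_1-8E_2).\end{aligned}\tag{S.9}$$

*Step 3: compatibility.* The Jacobi identity gives $[D_2,[D_0,D_1]]=[D_1,[D_0,D_2]]$. Its $E_1$ and $E_2$ components read $4D_2F=D_1G$ and $D_2F=4D_1G$. Hence

$$D_2F=D_1G=0.$$

Write $F'=D_1F$ and $G'=D_2G$. By (S.8), $D_0K=-2F'$ and $D_0M=0$. Apply the first line of (S.9) to $K$, and both lines to $M$. This gives

$$D_1F'=-9KF,\qquad D_0F=KG+\tfrac12MF,\qquad D_1G'=D_0G=-LF-\tfrac12MG.$$

Applying the second line to $F$ gives $4FG-KG'=-LF'+4FG$, that is, $LF'=KG'$. Apply $D_1$ to this relation, and then to each resulting relation in turn:

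$$4GF'+16KLF=KMG,\qquad LF'=4FG,\qquad2GF'=-3KLF.$$

The second relation uses $K>0$. Eliminating $F'$ from the last two gives

$$F\,(8G^2+3KL^2)=0.$$

Since $K,L>0$, we obtain $F=0$. By symmetry, $G=0$. ∎

### S.3.4 Any number of instrument values

The vectors $Am_i=(b_i,1+\tau b_i)$ and $Cm_i=\kappa_i(1,\tau)$ are independent, so each $m_i$ is a submersion on the leaf through $\pi(\theta)$. By Lemma 2, none of the analytic functions $c_i$ vanishes identically. The leaf therefore contains a nearby point at which all $c_i(m_i)\ne0$ and the $\mu_i$ are still distinct. By Nagano's theorem, we may compute the rank there. By Lemma 3, every $\mathfrak h_i$ is infinite-dimensional at this point.

For $X\in\mathfrak h$, let $\ell_i(X)$ be the value of $X_i$ at the point. The rank of $\mathfrak g$ is $k+2$ exactly when the linear functionals $\ell_1,\dots,\ell_k$ are independent. Suppose instead that $J$ indexes a minimal dependent subset.

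If $|J|=1$, this contradicts $\ell_i(C)=\kappa_i>0$. If $|J|=2$, the system formed by those two indices has rank three, and Lemma 4 contradicts Lemma 3.

Let $|J|\ge3$. We argue in the spirit of Lie's theorem on superposition rules (Lie and Scheffers, 1893). By minimality, the image of $(\ell_j)_{j\in J}$ is a hyperplane whose normal vector has no zero entry. Every pair of indices is thus the support of a vector in the image, and no single index is.

Suppose that $Y\in\mathfrak h$ and that the germs $Y_j$, $j\in J$, all vanish to order at least two but are not all zero. Let $r\ge2$ be their smallest order of vanishing, attained at $i$. Choose distinct $j',j''\in J\setminus\{i\}$, and choose $X',X''\in\mathfrak h$ whose values on $J$ have supports $\{i,j'\}$ and $\{i,j''\}$. For $j\in J$,

$$\ell_j\big(\operatorname{ad}_{X'}^{\,r-1}\operatorname{ad}_{X''}Y\big)=\ell_j(X')^{r-1}\,\ell_j(X'')\,\partial_{\mu_j}^rY_j .$$

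This vector has support $\{i\}$, which is impossible.

Hence the germs $(Y_j)_{j\in J}$ of a member of $\mathfrak h$ are determined by their values and first derivatives. So $\dim\mathfrak h_i\le2|J|$ for $i\in J$, again contradicting Lemma 3. This proves Theorem 2. ∎

## S.4 Proof of Theorem 3

**(a)** Take $(\alpha,\tau,\mu_1,\dots,\mu_k)$, near its given value, as the parameter. At $z=i$ use the tilt of $P_i$ with mean $m_i=(\mu_i,\alpha+\tau\mu_i)$. Assumptions (A1)–(A3) are standard properties of exponential families at interior points. By (S.2), $Am_i=V_ie/(e^\top V_ie)$ and $Bm_i=\mu_iAm_i$. The score in the direction $A$ is therefore

$$(Am_i)^\top V_i^{-1}(w-m_i)=\epsilon/\sigma^2(i),$$

and the score in the direction $B$ is $\mu_i\epsilon/\sigma^2(i)$. Thus (3) holds.

**(b)** Let $\psi$ be the cumulant generating function of (2), and put $\psi_0=\psi-w_0^\top\eta$. Then

$$\psi_0-\tfrac12\varrho\psi_0^2=w_1^\top\eta+\tfrac12\eta^\top\Omega\eta.$$

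Differentiating twice gives

$$(1-\varrho\psi_0)V(m)=\Omega+\varrho(m-w_0)(m-w_0)^\top.$$

The right side is nonzero because $\Omega\neq0$, so $V(m)$ is proportional to it. Moreover, $e^\top(m_i-w_0)=\alpha-e^\top w_0$ does not depend on $\mu_i$. Hence $b_i=\phi_0(\alpha,\tau)+\phi_1(\alpha,\tau)\mu_i$, with coefficients common to all $i$.

So each of $A$ and $B$ moves all the $\mu_i$ by a common polynomial of degree at most two. Such polynomials are the infinitesimal Möbius transformations. Restrict the model in (a) by requiring $(\mu_1,\dots,\mu_k)$ to be the image of its given value under one Möbius map near the identity. For $k\ge3$ this defines a five-dimensional submanifold. Both $A$ and $B$ are tangent to it, so (3) holds on it. ∎

## S.5 Proof of Theorem 4

We apply Lemma 1 to the full model (4). That lemma does not use (A3). Write $q=\gamma+z^\top\Delta+\eta$, $a=\sigma_{yx}/\sigma_{xx}$ and $\sigma_{y|x}=\sigma_{yy}-a\sigma_{yx}$.

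**Smoothness.** Given $(x,y,z)$, the density of $q$ is proportional to

$$\exp\{xq-e^q-(q-c)^2/(2v)\},$$

where $c$ and $v$ are its mean and variance given $(\epsilon,z)$. This density is strongly log-concave, so its moments about the mode are bounded, locally uniformly in $\theta$. The mode is $O(1+x+|y|)$. For fixed $(\epsilon,z)$ it is asymptotic to $\log x$ as $x\to\infty$.

Derivatives of $\log p_\theta$ are sums of conditional cumulants of polynomials in $(q,x,y)$, so they are polynomially bounded in $(x,y)$. So is $\log p_\theta$ itself, where the lower bound follows by restricting the latent integral to $q\in[0,1]$. Locally, for some constant $K$,

$$\sup_\theta p_\theta(x,y\mid z)\le K e^{-(|y|-Kx)_+^2/K}\int\text{Poisson}(x\mid e^q)\,e^{-q^2/K}\,dq.$$

The right side has moments of all orders. This proves (A1).

**Nondegeneracy and identification.** With $\mu(z)=\exp(\gamma+z^\top\Delta+\sigma_{xx}/2)$, the conditional means of $x$, $x(x-1)$, $y$, $\epsilon x$ and $\epsilon^2$ given $z$ are

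$$\mu,\qquad\mu^2e^{\sigma_{xx}},\qquad\alpha+z^\top\beta+\tau\mu,\qquad\sigma_{yx}\mu,\qquad\sigma_{yy}.$$

Since $\Delta_1\Delta_2\ne0$, the function $\mu$ is not affine on the cube. The first two conditional moments of $w$ therefore determine $\theta$, smoothly near $\theta^\circ$. So the information is nonsingular there.

Suppose that $P_{\theta_j}\to P_{\theta^\circ}$ weakly. The generating function of $x$ gives the Laplace transform of $e^q$ on $[0,1]$. Hence the laws of $q$ converge, and so do $(\gamma,\Delta,\sigma_{xx})$. Given $x\in\{0,1\}$, the outcome is $\alpha+z^\top\beta+\tau x+a\eta$ plus independent $N(0,\sigma_{y|x})$ noise, and $\eta$ has a nondegenerate limiting law. Tightness then bounds all remaining parameters. Any limit point, including one with $\sigma_{y|x}=0$, generates $P_{\theta^\circ}$ and so equals $\theta^\circ$ by the moment formulas. Thus $\theta^\circ$ is identified.

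**The perturbation.** Let $\mathcal I$ be the information at $\theta^\circ$, and let $\varphi$ be the $\tau$-component of $\mathcal I^{-1}s_{\theta^\circ}$. The score for $\tau$ enters $\varphi$ with a positive coefficient and equals

$$x\{\epsilon-a\,\mathbb E[\eta\mid x,y,z]\}/\sigma_{y|x}.$$

For fixed $(\epsilon,z)$ this has exact order $x\log x$, while every other score is $O(\log^2x)$. So $\varphi$ is not a function of $(\epsilon,z)$ alone. Define

$$u=\arctan\varphi-\mathbb E[\arctan\varphi\mid\epsilon,z],\qquad dQ=(1+tu)\,dP_{\theta^\circ}.$$

The function $u$ is bounded, and

$$\mathbb E[u\varphi]=\mathbb E\operatorname{cov}(\arctan\varphi,\varphi\mid\epsilon,z)>0.$$

The law of $(\epsilon,z)$ is the same under $Q$ as under $P_{\theta^\circ}$. For small $t>0$, $Q$ is $\delta$-close to $P_{\theta^\circ}$ and every $\operatorname{cov}_Q(z_j,x)$ is nonzero. By the implicit function theorem, the root $\theta^*$ of (1) satisfies

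$$\tau^*=\tau^\circ+t\,\mathbb E[u\varphi]+O(t^2)\ne\tau^\circ.$$

**The selected model.** For an affine function $h(z)$, shift $\alpha+z^\top\beta$ by $\sigma_{yy}h$ and $\gamma+z^\top\Delta$ by $\sigma_{yx}h$. The complete-data score in this direction is

$$h(z)(\sigma_{yy},\sigma_{yx})\Sigma^{-1}(\epsilon,\eta)^\top=h(z)\epsilon.$$

It does not involve $q$, so it is also the observed-data score. Equation (1) therefore makes $y-\alpha^*-\tau^*x-z^\top\beta^*$ uncorrelated with $z$ under $Q$. Since $\operatorname{var}(z)=I_p/4$,

$$\beta_j^*=4(\tau^\circ-\tau^*)\operatorname{cov}_Q(z_j,x)\ne0\qquad\text{for every }j.$$

**The prior.** View the model-averaging prior as a measure $\Pi_n$ on the parameter space of (4). With probability tending to one, the Gram matrices in the $g$-priors, divided by $n$, have eigenvalues in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Replacing each Gram matrix by $nc_1I$ gives a nonrandom proper prior $\bar\Pi_n$ with $\Pi_n\le K\bar\Pi_n$.

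The full model has positive prior probability. Under either choice of $g$, the event $g/n\in[1,2]$ in both equations has prior probability bounded away from zero for large $n$. Each neighbourhood of $\theta^*$ therefore has prior mass bounded away from zero.

By Lemma 1, the posterior concentrates at $\theta^*$. As every $\beta_j^*$ is nonzero, the posterior probability that the outcome equation includes all $p$ variables tends to one. On that event, $N_Z=0$. ∎
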